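# Estimating Population Linear Spectral Statistics under Moment Equivalence: Inference without the Marčenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\operatorname{tr}f(\Sigma)$ from $n$ i.i.d. observations in dimension $p=O(n)$, where the second moment matrix $\Sigma$ has bounded norm. We assume that all moments of linear forms are comparable with the second. Quadratic forms need not concentrate, and the Marčenko–Pastur law may fail.

The fourth moments determine a compact subset of the complex plane containing the spectrum of $\Sigma$. Suppose that $f$ is analytic on and inside a contour surrounding this set with a fixed margin; every entire function qualifies. We construct an estimator whose error is $\operatorname{tr}\{f'(\Sigma)(S_n-\Sigma)\}+O_P(1)$, where $S_n$ is the sample covariance matrix. If the standard deviation of the linear term grows at least like a power of $n$, the estimator is asymptotically normal with a data driven standard error, and it is locally asymptotically minimax.

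The outer radius of the set is sharp at every law considered. No upper confidence bound for $\|\Sigma\|$ that is valid over a class with suitably larger moment constants can undercut this radius by a fixed factor.

## 1. Introduction

Many questions about a covariance matrix concern a population linear spectral statistic (LSS) $\operatorname{tr}f(\Sigma)$. The log determinant and the moments used in sphericity tests are examples. When $p$ and $n$ are comparable, the plug-in estimator $\operatorname{tr}f(S_n)$ generally has a bias of order $n$. For independent component models, the Marčenko–Pastur (M–P) equation describes this bias, and Bai and Silverstein (2004) describe the remaining fluctuation. Inverting the equation produces estimators; see El Karoui (2008), Mestre (2008) and Deitmar (2025).

Dependence between coordinates disturbs both steps. Yin and Zhou (2026) express its effect through a bilinear fourth order kernel $\Gamma_n$, in a regime where the M–P limit persists. Under a spherical null their correction reduces to one scalar, which can be estimated. For general $\Sigma$ it involves the unknown kernel itself, and under stronger dependence even the first order centering is lost.

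For example, let $x=\rho z$, with $z$ standard Gaussian and $\rho$ an independent bounded scalar with $E\rho^2=1$. The M–P estimator $\operatorname{tr}S_n^2-n^{-1}(\operatorname{tr}S_n)^2$ of $\operatorname{tr}\Sigma^2$ has bias about $n^{-1}p^2\operatorname{Var}(\rho^2)$. This exceeds its standard deviation by a diverging factor once $p\operatorname{Var}(\rho^2)\to\infty$.

We ask whether population LSS can be estimated accurately without a model for the dependence. Our approach gives each observation its own spectral parameter. With $K=(x_i^\top x_j/n)_{i,j\le n}$, we solve

$$
\big[(D-K/w)^{-1}\big]_{ii}=1,\qquad i=1,\dots,n, \tag{1.1}
$$

for a diagonal matrix $D=D(w)$. Classical M–P inversion takes $D$ scalar and imposes only the average of these equations.

The paper makes three contributions. All assume $p=O(n)$, bounded $\|\Sigma\|$, and equivalence of the moments of linear forms.

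First, (1.1) yields an estimator of $\operatorname{tr}f(\Sigma)$ whose error is a centered i.i.d. sum plus $O_P(1)$ (Theorem 3.1). The function $f$ must be analytic inside a contour that surrounds, with a margin, a set we call the fourth order pseudospectrum. For Gaussian data the resulting domain is the usual domain of M–P inversion.

Second, when the standard deviation of the i.i.d. sum is at least a power of $n$, we obtain feasible confidence intervals and prove local asymptotic minimaxity (Theorem 3.2). This regime includes mixtures for which the M–P law fails.

Third, the outer radius of the pseudospectrum is an information theoretic boundary (Theorem 3.3). At every law there are alternatives, with larger moment constants, whose top eigenvalue nearly reaches this radius and which no test separates consistently from the given law.

Several earlier results are close to ours. Kong and Valiant (2017) estimate spectral moments by unbiased cycle statistics, analyzed under independent components. Cai, Liang and Zhou (2015) treat the Gaussian log determinant. Koltchinskii (2021) proves efficiency for smooth functionals of Gaussian covariances when $p\le n^\alpha$, $\alpha<1$. Descriptions of the sample spectrum under dependence commonly use concentration of quadratic forms (Bai and Zhou, 2008; Ma and Misiakiewicz, 2026) or a specified radial structure (Li and Yao, 2018). We know of no earlier result giving a bounded remainder for general analytic $f$ without such structure. For spherical Gaussian data, the boundary in Theorem 3.3 is that of Baik, Ben Arous and Péché (2005), and contiguity below it is due to Onatski, Moreira and Hallin (2013).

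Some of our tools also have precedents. Diagonal equations like (1.1) occur in adaptive mean field theory (Opper and Winther, 2001) and in log determinant relaxations (Wainwright and Jordan, 2006). Niu et al. (2025) remove the inversion bias of row sampling by the population version of our weights, using leverage scores of the full matrix and logarithmic oversampling. Adding observations one at a time while removing a multiple of $\Sigma$ is an idea used by Cheng and Montanari (2024). Here the weights are adaptive, and a Riccati equation replaces concentration of quadratic forms.

Section 2 gives the assumptions, Section 3 the main results, and Section 4 two concrete cases. The proofs are in the Supplementary Material that follows.

## 2. General model and assumptions

### 2.1 Model description

Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^p$, whose law $P$ may depend on $n$. Put

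$$
\Sigma=Exx^\top,\qquad S_n=\frac1n\sum_{i=1}^nx_ix_i^\top .
$$

For centered data $\Sigma$ is the covariance matrix. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{(q)}$ for the operator, Frobenius and Schatten norms.

**Condition 2.1** (moment equivalence). There are constants $L_q$, independent of $n$, such that

$$
\|u^\top x\|_{L_q}\le L_q(u^\top\Sigma u)^{1/2}\qquad\text{for all }u\in\mathbb R^p,\ q\ge2 .
$$

**Condition 2.2.** For a constant $c$, we have $p\le cn$ and $0<\|\Sigma\|\le c$.

Condition 2.1 holds for centered log-concave laws and whenever the whitened vector is uniformly sub-Gaussian. It allows $\operatorname{Var}|x|^2$ to be of order $p^2$.

### 2.2 The fourth order pseudospectrum

For $w\in\mathbb C\setminus\operatorname{spec}\Sigma$, let $\vartheta(w)$ be the norm of the integral operator on $L_2(P)$ with kernel

$$
(x,x')\mapsto \frac1n\big|x^\top(w-\Sigma)^{-1}x'\big|^2 . \tag{2.1}
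$$

**Definition 2.1.** The fourth order pseudospectrum is $\mathcal S=\operatorname{spec}\Sigma\cup\{w:\vartheta(w)\ge1\}$.

This set depends only on the second and fourth moments. Indeed, put $\mathcal M(U)=E[(x^\top Ux)xx^\top]$. The operator (2.1) has the same nonzero spectrum as

$$
U\mapsto n^{-1}(w-\Sigma)^{-1}\mathcal M(U)(\bar w-\Sigma)^{-1}.
$$

For centered $x$ and symmetric $U,V$, the kernel of Yin and Zhou enters through

$$
\operatorname{tr}\{V\mathcal M(U)\}=\operatorname{tr}(U\Sigma)\operatorname{tr}(V\Sigma)+2\operatorname{tr}(U\Sigma V\Sigma)+\Gamma_n(U,V).
$$

Let $y=\Sigma^{-1/2}x$ be the whitened vector, defined on the range of $\Sigma$, and set

$$
R(w)=\Sigma(w-\Sigma)^{-1},\qquad \mathfrak m=\sup_{\|U\|_F=1}E(y^\top Uy)^2 .
$$

**Lemma 2.1.** *Assume Conditions 2.1 and 2.2.*

1. *$\|R(w)\|_F^2/n\le\vartheta(w)\le\mathfrak m\|R(w)\|^2/n$, and $\mathfrak m\le L_4^4p$.*
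2. *On $(\|\Sigma\|,\infty)$, the function $w^2\vartheta(w)$ is nonincreasing and $\vartheta(w)=1$ has a unique root $w_*=w_*(P)$. Also $\vartheta(w)\le\vartheta(|w|)$ for $|w|>\|\Sigma\|$. Hence $w_*=\max_{w\in\mathcal S}|w|$.*
3. *If $\sup_{\|U\|_F=1}\operatorname{Var}(y^\top Uy)=o(n)$, then $\vartheta(w)=\|R(w)\|_F^2/n+o(\|R(w)\|^2)$.*

Part 3 covers Gaussian data. There $\vartheta(w)<1$ becomes the classical inversion condition $n^{-1}\sum_j\lambda_j^2/|w-\lambda_j|^2<1$, where the $\lambda_j$ are the eigenvalues of $\Sigma$.

**Condition 2.3** (admissible contour). The following are fixed: a number $\varepsilon\in(0,1)$, a connected open set $\mathcal U\subset\mathbb C$ with bounded complement, and a positively oriented, piecewise smooth Jordan curve $\mathcal C\subset\mathcal U$. The curve encloses $\operatorname{spec}\Sigma$, and every $w\in\mathcal U$ satisfies

$$
|w|\ge\varepsilon,\qquad \operatorname{dist}(w,\operatorname{spec}\Sigma)\ge\varepsilon,\qquad \vartheta(w)\le1-\varepsilon . \tag{2.2}
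$$

**Remark 2.1.** By Lemma 2.1, the exterior of a disc whose radius depends only on $c$ and $L_4$ is always an admissible $\mathcal U$. For entire functions, Condition 2.3 is therefore no further restriction.

## 3. Main results

### 3.1 The estimator and its expansion

At $1/w=0$, the system (1.1) has the solution $D=I$, with Jacobian $-I$. It therefore has a unique holomorphic solution near $w=\infty$ that tends to $I$. If this solution extends to a holomorphic solution $\widehat D(w)=\operatorname{diag}(\hat d_i(w))$ on $\mathcal U$, define

$$
\hat m(w)=\frac1w\Big\{p+\sum_{i=1}^n(\hat d_i(w)-1)\Big\},\qquad
\widehat L_n(f)=\frac1{2\pi i}\oint_{\mathcal C}f(w)\hat m(w)\,dw .
$$

Otherwise put $\widehat L_n(f)=0$. Call $f$ *admissible* if it is holomorphic near the closed region bounded by $\mathcal C$.

**Theorem 3.1.** *Assume Conditions 2.1–2.3. There is an event $\Omega_n$ of probability $1-O(n^{-1/9})$ on which the extension exists and, simultaneously for all admissible $f$,*

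$$
\Big|\widehat L_n(f)-\operatorname{tr}f(\Sigma)-\operatorname{tr}\{f'(\Sigma)(S_n-\Sigma)\}\Big|\le\xi_n\max_{\mathcal C}|f| .
$$

*Here $E\xi_n^q=O(1)$ for every $q$. The constants depend only on $q$, the moment constants, $c$, $\varepsilon$, $\mathcal U$ and $\mathcal C$.*

**Remark 3.1.** Expanding (1.1) at infinity gives

$$
\hat d_i=1+\frac{K_{ii}}w+\frac1{w^2}\sum_{j\ne i}K_{ij}^2+\cdots .
$$

If $\mathcal U$ contains the exterior of $\mathcal C$, the estimator of $\operatorname{tr}\Sigma^2$ is thus $\sum_{i\ne j}K_{ij}^2$, the familiar U-statistic up to normalization. Its remainder is of order one for spherical Gaussian data with $p\asymp n$. So $O_P(1)$ cannot be replaced by $o_P(1)$.

### 3.2 Confidence intervals and efficiency

For admissible $f$ that is real on the real axis, put

$$
\sigma_n^2=\frac1n\operatorname{Var}\{x^\top f'(\Sigma)x\},\qquad
\hat u_i=\operatorname{Re}\frac1{2\pi i}\oint_{\mathcal C}f'(w)\hat d_i(w)\,dw ,
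$$

and let $\hat\sigma_n^2=\sum_i(\hat u_i-n^{-1}\sum_j\hat u_j)^2$.

**Theorem 3.2.** *Assume Conditions 2.1–2.3. Fix such an $f$, and suppose that $\sigma_n\ge n^\gamma$ for some $\gamma>0$. Then*

$$
\frac{\operatorname{Re}\widehat L_n(f)-\operatorname{tr}f(\Sigma)}{\hat\sigma_n}\xrightarrow{d}N(0,1).
$$

*Moreover, there are laws $P_{n,h}$, $h\in\mathbb R$, with second moment matrices $\Sigma_h$ and with $\|dP_{n,h}/dP-1\|_\infty\to0$ for each $h$, that have the following property. For every estimator $\widetilde L_n$ and every bounded, continuous, nondecreasing loss $\omega\ge0$,*

$$
\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}E_{n,h}\,\omega\Big(\frac{|\widetilde L_n-\operatorname{tr}f(\Sigma_h)|}{\sigma_n}\Big)\ge E\,\omega(|N(0,1)|).
$$

*Equality holds for $\widetilde L_n=\operatorname{Re}\widehat L_n(f)$.*

### 3.3 Sharpness of the outer radius

Write $\Sigma_Q$ for the second moment matrix of a law $Q$.

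**Theorem 3.3.** *Let $P=P_n$ be any sequence satisfying Conditions 2.1 and 2.2, and fix $\delta\in(0,1)$. There are constants $L_q'\ge L_q$ and, for large $n$, priors $\pi_n$ with the following properties.*

1. *$\pi_n$ is carried by laws $Q$ that satisfy Condition 2.1 with constants $L'_q$ and have $\|\Sigma_Q\|\ge(1-\delta)w_*(P)$.*
2. *$P^{\otimes n}$ is contiguous with respect to $\int Q^{\otimes n}\,\pi_n(dQ)$.*

*Consequently, if an upper confidence bound for $\|\Sigma\|$ has coverage tending to one uniformly over the class with constants $L_q'$, then it is at least $(1-\delta)w_*(P)$ with $P$-probability tending to one.*

**Remark 3.2.** Theorems 3.1 and 3.3 match for high moments. Let $k/\log n\to\infty$ and $\|\Sigma\|\le(1-2\delta)w_*$. After rescaling, Theorem 3.1 on the circle $|w|=(1+\delta)w_*$ estimates $\operatorname{tr}\Sigma^k$ with error $O_P(\{(1+\delta)w_*\}^k)$.

On the other hand, consider a confidence interval that is valid in the sense of Theorem 3.3. With $P$-probability tending to one, it contains both $\operatorname{tr}\Sigma^k\le p\|\Sigma\|^k$ and a number at least $\{(1-\delta)w_*\}^k$. Its length is therefore at least $\frac12\{(1-\delta)w_*\}^k$.

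**Remark 3.3** (scope). We prove sharpness of the outer radius, not of every boundary point of $\mathcal S$. When $\sigma_n$ is bounded, we obtain an $O_P(1)$ error but no limit law. The contour is chosen in advance, for instance from a bound on $\mathfrak m$.

## 4. Two concrete cases

### 4.1 The log determinant

**Corollary 4.1.** *Assume Conditions 2.1 and 2.2. Suppose that $\operatorname{spec}\Sigma\subset[\kappa,1/\kappa]$ and $\mathfrak m\le(1-\kappa)n$ for a fixed $\kappa\in(0,1)$. Then, for a domain and contour depending only on $\kappa$,*

$$
\widehat L_n(\log)=\log\det\Sigma+\frac1n\sum_{i=1}^n(x_i^\top\Sigma^{-1}x_i-p)+O_P(1).
$$

*Proof.* Put $a=\kappa^2/4$ and

$$
\mathcal U=\big(\{\operatorname{Re}w<a\}\cup\{|w|>2/\kappa\}\big)\setminus\{|w|\le a/4\}.
$$

On $\mathcal U$ we have $\|R(w)\|\le(1-\kappa/4)^{-1}$, so $\vartheta\le1-\kappa/2$ by Lemma 2.1. Apply Theorem 3.1 to the boundary of $\{\operatorname{Re}w>a/2,\ |w|<3/\kappa\}$. ∎

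For Gaussian data $\mathfrak m=p+2$, so the whole range $\limsup p/n<1$ is covered.

### 4.2 Blockwise radial populations

Let $x$ be a bounded linear image of $(\rho_1z_1,\dots,\rho_Jz_J)$. Suppose that all coordinates of the $z_j$ are independent and standardized, that the radii are independent of them, and that $E\rho_j^2=1$. If these variables have uniformly bounded moments of each order, Rosenthal's and Minkowski's inequalities give Condition 2.1. Neither the blocks nor the radial laws enter the estimator, and the radial variances need not vanish.

For $x=\rho\Sigma^{1/2}z$ with Gaussian $z$, and bounded $\|R(w)\|$,

$$
\vartheta(w)=\frac{E\rho^4}{n}\|R(w)\|_F^2+o(1),
$$

$$
n\sigma_n^2=\operatorname{Var}(\rho^2)\{\operatorname{tr}\Sigma f'(\Sigma)\}^2+2E\rho^4\operatorname{tr}\{(\Sigma f'(\Sigma))^2\}.
$$

Suppose that $|\operatorname{tr}\Sigma f'(\Sigma)|\asymp p\asymp n$ and $\operatorname{Var}(\rho^2)\asymp p^{\phi-2}$. Under Condition 2.3, Theorem 3.2 then applies throughout the supercritical range $1<\phi<2$ of Yin and Zhou (2026). It also applies at $\phi=2$, where the M–P law fails.

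# Supplementary Material

We restrict $x$ to the range of $\Sigma$ and so take $\Sigma$ invertible. This changes neither $K$ nor $\hat m(w)-\operatorname{tr}(w-\Sigma)^{-1}$. Throughout, $n$ is large.

We write $X=O_*(a)$ if $\|X\|_{L_q}\lesssim a$ for every $q$. An event is *overwhelming* if its complement has probability $O(n^{-b})$ for every $b$. We write $X\prec a$, or $X=O_\prec(a)$, if $\{|X|\le n^\eta a\}$ is overwhelming for every $\eta>0$. For variables with polynomially bounded moments, this gives $X=O_*(n^\eta a)$ whenever $a$ is a power of $n$. A bound "on an event" refers to the variable multiplied by its indicator. The moment bounds of Lemma E.1 are used without comment.

For $w$ satisfying (2.2), put

$$
A=\Sigma/w,\qquad R=R(w),\qquad Y=n^{-1/2}(y_1,\dots,y_n),\qquad s_i=y_i^\top Ry_i/n .
$$

Then $A$ and $R$ are bounded, $A^{-1}=R^{-1}+I$, and $K/w=Y^\top AY$. With a diagonal matrix $D$ we associate

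$$
N=D-Y^\top AY,\qquad C=N^{-1},\qquad G=A+AYCY^\top A .
$$

For complex symmetric $G$, let $T[G]$ and $T^+[G]$ be the operators with kernels $(a^\top Gb)^2/n$ and $|a^\top Gb|^2/n$ on $L_2$ of the law of $y$. Their Hilbert–Schmidt norms are $O(\|G\|_F^2/n)$, and

$$
\langle1,T^+[G]1\rangle=\|G\|_F^2/n,\qquad \|T[R]\|\le\|T^+[R]\|=\vartheta(w).
$$

Put $T_*=T[R](I-T[R])^{-1}$.

## A. A sequential approximate solution

**Proposition A.1.** *Assume Conditions 2.1 and 2.2, and let $w$ satisfy (2.2). There are a random matrix $D=\operatorname{diag}(d_i)$ and an overwhelming event $\Omega_w$ on which $N$ is invertible and the following hold, with constants uniform in $w$.*

*(a) The quantities $\eta_i:=d_i-1-s_i$, $C_{ij}-\delta_{ij}$ and $a^\top(G-R)b$, for deterministic unit vectors $a,b$, are $O_*(n^{-1/2})$.*

*(b) $\|G\|_F^2\le2n/\varepsilon$ and $\|G\|+\|C\|\prec1$.*

*(c) $\|T[G]-T_*\|\prec n^{-1/4}$.*

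*(d) $\log|\det N|-\operatorname{Re}\sum_i(d_i-1)=\log|\det(I-A)|-\operatorname{Re}(\sum_is_i-\operatorname{tr}R)+O_*(1)$.*

*If $w>\|\Sigma\|$, then also $G$ is positive definite and $d_i\ge1$ on $\Omega_w$.*

### A.1 The recursion

Let $\iota$ embed $\mathbb C^p$ as the last coordinates of $\mathbb C^{n+p}$. Start from $\mathbf G_0=\iota R\iota^\top$, and write $G_k=\iota^\top\mathbf G_k\iota$. At step $k$, set

$$
U=\mathbf G_{k-1}\iota,\qquad h=Uy_k/\sqrt n+e_k,\qquad g=G_{k-1}y_k/\sqrt n,
$$

$$
d_k=1+y_k^\top G_{k-1}y_k/n,\qquad H_k=G_{k-1}+gg^\top,\qquad U_+=U+hg^\top .
$$

Let $\Theta=(I+H_k/n)^{-1}$ if $\|H_k\|\le n/2$, and $\Theta=I$ otherwise. In both cases $\|\Theta\|\le2$ and $\|\Theta-I\|\le2\|H_k\|/n$. Define

$$
\mathbf G_k=\mathbf G_{k-1}+hh^\top-U_+\Theta U_+^\top/n .
$$

Rows $k,\dots,n$ of $\mathbf G_{k-1}$ vanish. We use the recursion in the form

$$
\mathbf G_k-\mathbf G_{k-1}=hh^\top-UU^\top/n+\Xi, \tag{A.1}
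$$

$$
-n\Xi=Ugh^\top+h(Ug)^\top+(g^\top g)hh^\top+U_+(\Theta-I)U_+^\top . \tag{A.2}
$$

Suppose that $\|H_j\|\le n/2$ for all $j\le k$. Then $\mathbf G_k$, with rows and columns $k+1,\dots,n$ deleted, is the inverse of

$$
\begin{pmatrix}D_k&-Y_k^\top\\-Y_k&R^{-1}+(k/n)I\end{pmatrix},
$$

where $D_k$ and $Y_k$ involve the first $k$ observations. To see this, border the previous matrix with the new observation. The Schur complement is one by the choice of $d_k$. The determinant is therefore unchanged, and the inverse gains $hh^\top$. Next add $I/n$ to the last block. This multiplies the determinant by $\det(I+H_k/n)$, and Woodbury's identity gives $\mathbf G_k$.

At $k=n$ the last block is $A^{-1}$. Hence the diagonal blocks of $\mathbf G_n$ are $C$ and $G$, and

$$
\det N=\det(I-A)\prod_{k=1}^n\det(I+H_k/n). \tag{A.3}
$$

Also $G_k=H_k(I+H_k/n)^{-1}$, which proves the positivity assertion.

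Let $\tau$ be the first $k$ with $\|G_k\|_F^2>2n/\varepsilon$. Freeze $\mathbf G_k$ after step $\tau$, and define

$$
\Omega_w=\{\tau>n\}\cap\{\|H_k\|\le n/2\text{ for all }k\}.
$$

Conditionally on the past and on $\{k\le\tau\}$, we have $|g|=O_*(1)$ and $\|H_k\|_F=O_*(\sqrt n)$. Thus $\Omega_w$ is overwhelming as soon as $\{\tau>n\}$ is.

### A.2 Entrywise bounds

Let $\alpha,\alpha'$ be deterministic vectors whose coordinates $j+1,\dots,n$ vanish. Put $u_k=\iota^\top\mathbf G_k\alpha$, $u_k'=\iota^\top\mathbf G_k\alpha'$ and $c_k=\alpha^\top\mathbf G_k\alpha'$. For $j<k\le\tau$ we have $\alpha^\top h=u_{k-1}^\top y_k/\sqrt n$. Equations (A.1) and (A.2) give, with conditional moment bounds,

$$
u_k-u_{k-1}=n^{-1}G_{k-1}(y_ky_k^\top-I)u_{k-1}+O_*(n^{-1}|u_{k-1}|),
$$

$$
c_k-c_{k-1}=n^{-1}u_{k-1}^\top(y_ky_k^\top-I)u'_{k-1}+O_*(n^{-3/2}|u_{k-1}||u'_{k-1}|).
$$

The leading terms are martingale differences of sizes $O_*(n^{-1/2}|u_{k-1}|)$ and $O_*(n^{-1}|u_{k-1}||u'_{k-1}|)$. By Lemma E.2,

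$$
\|u_k\|_{L_q}^2\lesssim\|u_j\|_{L_q}^2+n^{-1}\sum_{j\le l<k}\|u_l\|_{L_q}^2 .
$$

Gronwall's inequality and a second use of Lemma E.2 yield

$$
\|u_k\|_{L_q}\lesssim\|u_j\|_{L_q},\qquad
\|c_k-c_j\|_{L_q}\lesssim n^{-1/2}\|u_j\|_{L_{2q}}\|u_j'\|_{L_{2q}} . \tag{A.4}
$$

Taking $j=0$ gives $a^\top(G_k-R)b=O_*(n^{-1/2}|a||b|)$. Since $y_k$ is independent of $G_{k-1}$, it follows that

$$
\eta_k=y_k^\top(G_{k-1}-R)y_k/n=O_*(n^{-1/2}).
$$

At step $i\le\tau$, the new row satisfies

$$
\iota^\top\mathbf G_ie_i=g-H_i\Theta g/n=O_*(1),\qquad (\mathbf G_i)_{ii}=1-g^\top\Theta g/n .
$$

By (A.4), $\iota^\top\mathbf G_ke_i$ remains $O_*(1)$ for $k\ge i$. Consequently, for $l<i$,

$$
(\mathbf G_i)_{li}=e_l^\top Uy_i/\sqrt n-e_l^\top U_+\Theta g/n=O_*(n^{-1/2}).
$$

Applying (A.4) with $j=i$ completes (a). It also shows that

$$
\|\mathbf G_k\|_F^2-\|G_k\|_F^2=O_*(n). \tag{A.5}
$$

### A.3 The operator norm

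Fix $\eta>0$. In this subsection only, multiply the first $n$ rows and columns of $\mathbf G_k$ by $\theta=n^{-\eta}$. Equations (A.1) and (A.2) remain valid, with $e_k$ replaced by $\theta e_k$ in $h$. Stop additionally when $\|\mathbf G_k\|_F^2>3n/\varepsilon$. By (A.5), this does not occur before $\tau$, with overwhelming probability.

Fix $m\ge1$ and consider a step that is executed. Write

$$
\mathbf G=\mathbf G_{k-1},\qquad Z=\|\mathbf G\|_{(2m)}^{2m},\qquad \mu_a=n^{-1}\|\mathbf G\|_{(a+2)}^{a+2}.
$$

The $\mu_a$ are the moments of a positive measure on $[0,\infty)$, and $\mu_0=O(1)$. Therefore

$$
\mu_a\mu_b\le\mu_0\mu_{a+b},\qquad \mu_a\le\mu_0+Z/n\quad(a\le2m-2). \tag{A.6}
$$

Conditionally, $|h|=O_*(1)$, and (A.2) gives $\|\Xi\|_{(2m)}=O_*((1+Z^{1/(2m)})/n)$. Omitting $\Xi$ thus changes $E_{k-1}\|\mathbf G_k\|_{(2m)}^{2m}$ by $O((1+Z)/n)$.

Now expand $\operatorname{tr}(XX^*)^m$ for $X=\mathbf G+hh^\top-UU^\top/n$. Consider a word with $r$ letters $hh^\top$ and $j$ letters $UU^\top/n$, counting their adjoints as well. The words with $r+j=1$ cancel in conditional expectation, because $\mathbf Ge_k=0$.

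If $r\ge1$, the trace factors into $r$ quadratic forms in $h$ and $\bar h$. These enclose $a_1,\dots,a_r$ letters, with $\sum a_l=2m-r$. By Lemma E.1 and Hölder's inequality for Schatten norms, the $l$th form is $O_*(\mathbf 1_{a_l=0}+\mu_{a_l})$. Each letter $UU^\top/n$ supplies a further factor $\|\mathbf G\|/n\le1$. There are three remaining cases.

- If $r\ge2$, (A.6) bounds the expectation by $O(1+Z/n)$.
- If $r=1$ and $j\ge1$, the bound is $O(\mu_{2m-1}\|\mathbf G\|/n)=O(Z\|\mathbf G\|^2/n^2)=O(Z/n)$.
- If $r=0$ and $j\ge2$, the bound is $Z\|\mathbf G\|^2/n^2=O(Z/n)$.

Thus $E_{k-1}\|\mathbf G_k\|_{(2m)}^{2m}\le Z+O(1+Z/n)$. It follows that $E\|\mathbf G_k\|_{(2m)}^{2m}=O(n)$ for all $k\le n$. Since $m$ and $\eta$ are arbitrary, undoing the scaling gives

$$
\max_{k\le n}\|\mathbf G_k\|\prec1 . \tag{A.7}
$$

### A.4 The Riccati equation

Let $T_k$ denote either $T[G_k]$ or $T^+[G_k]$. Its kernel is $(a^\top G_kb)(a^\top G_k^\sharp b)/n$, where $\sharp$ is the identity or complex conjugation. For $k\le\tau$, (A.2) and (A.7) give

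$$
G_k-G_{k-1}=\Delta+\iota^\top\Xi\iota,\qquad \Delta=gg^\top-G_{k-1}^2/n,
$$

$$
\|\iota^\top\Xi\iota\|_F\prec n^{-1},\qquad\|G_{k-1}^2/n\|_F\prec n^{-1/2}.
$$

Up to an error $O_\prec(n^{-3/2})$ in Hilbert–Schmidt norm, the kernel of $T_k-T_{k-1}$ is therefore

$$
\frac{(a^\top G_{k-1}^\sharp b)(a^\top\Delta b)+(a^\top G_{k-1}b)(a^\top\Delta^\sharp b)}n
+\frac{(a^\top g)(a^\top g^\sharp)(b^\top g)(b^\top g^\sharp)}n . \tag{A.8}
$$

The second fraction has conditional mean $T_{k-1}^2/n$ and Hilbert–Schmidt norm $O_*(1/n)$.

The first fraction is conditionally centered and has Hilbert–Schmidt norm $O_*(n^{-1/2})$. Its operator norm is smaller. With $B_\varphi=E[\varphi(y)yy^\top]$, its first term maps $\varphi$ to the function $a\mapsto n^{-1}a^\top G_{k-1}^\sharp B_\varphi\Delta a$. The $L_2$ norm of this function is

$$
O\big(n^{-1}\|G_{k-1}\|\,\|\Delta\|_{(1)}\|\varphi\|_{L_2}\big).
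$$

The other term is treated in the same way. Hence the operator norm is $O_\prec(1/n)$.

The centered part of (A.8) thus has Schatten $q$-norm $O_\prec(n^{-3/4})$ for every $q\ge4$. Lemma E.2 gives, in operator norm,

$$
T_k=T_0+\frac1n\sum_{j<k}T_j^2+O_\prec(n^{-1/4}),\qquad k\le\tau\wedge n .
$$

The operators $T_0(I-kT_0/n)^{-1}$ have norm at most $1/\varepsilon$ and satisfy the same equation with error $O(1/n)$. Also $\|T_j\|=O(1)$ for $j<\tau$. Gronwall's inequality gives

$$
\max_{k\le\tau\wedge n}\|T_k-T_0(I-kT_0/n)^{-1}\|\prec n^{-1/4}. \tag{A.9}
$$

If $\tau\le n$, then $\|T^+[G_\tau]\|>2/\varepsilon$, and the left side of (A.9) for $T^+$ exceeds one. So $\{\tau>n\}$ is overwhelming. Now (b) and (c) follow from (A.7) and (A.9).

### A.5 The determinant

On $\Omega_w$,

$$
\log|\det(I+H_k/n)|=n^{-1}\operatorname{Re}\operatorname{tr}G_{k-1}+O(|g|^2/n+\|H_k\|_F^2/n^2).
$$

The errors sum to $O_*(1)$. Furthermore,

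$$
d_k-1-n^{-1}\operatorname{tr}G_{k-1}=(s_k-n^{-1}\operatorname{tr}R)+(\eta_k-E_{k-1}\eta_k).
$$

The last terms sum to $O_*(1)$ by Lemma E.2. Substitution in (A.3) proves (d). ∎

## B. Proof of Theorem 3.1

### B.1 Stability of the equations

Let $D^\circ=I+\operatorname{diag}(s_i)$, with associated matrices $N^\circ$, $C^\circ$ and $G^\circ$. Unlike $D$, this choice treats the observations symmetrically. Since $\|D-D^\circ\|\prec n^{-1/2}$, Proposition A.1, the resolvent identity and Lemma E.3 give

$$
\|C^\circ\|\prec1,\qquad \max_{i,j}|C^\circ_{ij}-\delta_{ij}|\prec n^{-1/2},\qquad\|G^\circ-G\|_F\prec1 . \tag{B.1}
$$

The Jacobian of (1.1) at $D^\circ$ is $-J$, where $J=C^\circ\circ C^\circ$ is the entrywise square.

For a kernel $T$, let $\widehat T$ be the matrix with zero diagonal and off-diagonal entries $T(y_i,y_j)/n$. Put $T_0=T[R]$. The kernels $T_0$ and $T_*$ are $O_*(1)$ at independent arguments, because

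$$
|T_*(a,b)-T_0(a,b)|\le\varepsilon^{-1}\|T_0(a,\cdot)\|_{L_2}\|T_0(\cdot,b)\|_{L_2}\lesssim|a|^2|b|^2/n^2 .
$$

Use $T_*=T_0+T_0T_*$, and apply Lemma E.2 conditionally on $y_i,y_j$. The entries of $\widehat T_*-\widehat T_0-\widehat T_0\widehat T_*$ are then $O_*(n^{-3/2})$ off the diagonal and $O_*(n^{-1})$ on it. Hence

$$
\|\widehat T_0\|_F=O_*(1),\qquad \|(I-\widehat T_0)(I+\widehat T_*)-I\|_F=O_*(n^{-1/2}). \tag{B.2}
$$

Let $X$ be the off-diagonal part of $J-\widehat T_*$. Reset $X$ to zero if $N^\circ$ is singular or some $|X_{ij}|>1$. This preserves exchangeability, and $X_{ij}\prec1/n$. We claim that, for every $\eta>0$,

$$
E\|X\|^4\le E\operatorname{tr}(XX^*)^2=O(n^{-1/2+\eta}). \tag{B.3}
$$

Let $\mathcal I=\{1,2,3,4\}$. Define $G'$ like $G^\circ$, with these four columns of $Y$ deleted. The inverse of the corresponding minor of $N^\circ$, padded with zeros, is

$$
C^\circ-C^\circ_{\cdot\mathcal I}(C^\circ_{\mathcal I\mathcal I})^{-1}C^\circ_{\mathcal I\cdot}.
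$$

The correction has rank four and norm $O_\prec(1)$. Therefore $\|G'-G\|_F\prec1$. Reset $G'$ to zero if it is undefined or $\|G'\|_F^2>3n/\varepsilon$. It is then independent of $y_1,\dots,y_4$. By Proposition A.1(c), the operator $\mathcal E=T[G']-T_*$ satisfies $\|\mathcal E\|\prec n^{-1/4}$ and $\|\mathcal E\|_{(2)}=O(1)$.

With overwhelming probability, the Schur complement formula reads

$$
(C^\circ_{\mathcal I\mathcal I})^{-1}=D^\circ_{\mathcal I}-Y_{\mathcal I}^\top G'Y_{\mathcal I}.
$$

By (B.1), the left side equals $2I-C^\circ_{\mathcal I\mathcal I}+O_\prec(1/n)$. For distinct $i,j\in\mathcal I$, we obtain

$$
C_{ij}^\circ=y_i^\top G'y_j/n+O_\prec(1/n),\qquad nX_{ij}=\mathcal E(y_i,y_j)+O_\prec(n^{-1/2}).
$$

Terms of $E\operatorname{tr}(XX^*)^2$ with a repeated index contribute $O(n^{-1+\eta})$. By exchangeability, the others contribute at most

$$
n^4\big|E\,X_{12}\overline{X_{32}}X_{34}\overline{X_{14}}\big|=E\operatorname{tr}(\mathcal E\mathcal E^*)^2+O(n^{-1/2+\eta}).
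$$

Since $\operatorname{tr}(\mathcal E\mathcal E^*)^2\le\|\mathcal E\|^2\|\mathcal E\|_{(2)}^2$, this proves (B.3).

### B.2 Holomorphic continuation

Use the parameter $t=1/w$, which ranges over a bounded set. In operator norm, $N^\circ$ is Lipschitz in $t$ with constant $O_\prec(1)$. A net of mesh $1/n$ shows that the first two bounds in (B.1) hold simultaneously for all $w\in\mathcal U$.

Take a second net, of mesh $n^{-1/16}$, with $O(n^{1/8})$ points. Let $\Omega'$ be the event that $\|X\|\le n^{-1/16}$ at all its points. By (B.3), $\Omega'$ has probability $1-O(n^{-1/9})$.

Let $w'$ be a nearest net point to $w$, in the parameter $t$. Equation (B.2) and Schur's inequality $\|M\circ M'\|\le\|M\|\|M'\|$ give

$$
\sup_{w\in\mathcal U}\|(I-\widehat T_0(w'))J(w)-I\|\prec n^{-1/16}\quad\text{on }\Omega'. \tag{B.4}
$$

Thus $\sup_w\|J^{-1}\|\prec1$ on $\Omega'$. Every row of $J-I$ has Euclidean norm $O_\prec(n^{-1/2})$. The identity $J^{-1}=I-(J-I)J^{-1}$ then gives $\sup_w\|J^{-1}\|_{\infty\to\infty}\prec1$.

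Let $\Omega_n\subset\Omega'$ be the event on which, for all $w\in\mathcal U$, each of

$$
\|Y\|,\qquad\|C^\circ\|,\qquad\sqrt n\max_{i,j}|C^\circ_{ij}-\delta_{ij}|,\qquad\|J^{-1}\|_{\infty\to\infty}
$$

is at most $n^{1/100}$. Its probability is $1-O(n^{-1/9})$.

At $D^\circ+\operatorname{diag}(z)$, equation (1.1) reads $z=J^{-1}\{e+r(z)\}$, where $e_i=C^\circ_{ii}-1$. The Neumann series shows that $r(0)=0$ and that $r$ has Lipschitz constant $O(\|C^\circ\|^3n^{-1/4})$ on the ball $\|z\|_\infty\le n^{-1/4}$. On $\Omega_n$ the map is therefore a contraction of this ball.

Its unique fixed point lies in the interior and has an invertible Jacobian. By the implicit function theorem it is holomorphic on $\mathcal U$. It tends to zero as $w\to\infty$, so it gives the required extension. Moreover,

$$
\sup_{w\in\mathcal U}\max_i|\hat d_i(w)-1-s_i(w)|\prec n^{-1/2}\quad\text{on }\Omega_n. \tag{B.5}
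$$

### B.3 Completion of the proof

Fix $w$, and compare $\widehat D$ with the matrix $D$ of Proposition A.1. Write $\widehat D-D=\operatorname{diag}(z)$ and $e_i=C_{ii}-1$. Work on the intersection of $\Omega_n$ with an overwhelming event, on which $\|z\|_\infty\prec n^{-1/2}$ and $|e|=O_*(1)$.

The resolvent identity gives $e=(C\circ\widehat C)z$. By (B.4),

$$
\|(C\circ\widehat C)^{-1}\|\le2(1+\|\widehat T_0(w')\|_F)=O_*(1).
$$

Hence $|z|=O_*(1)$. Proposition A.1(a) also gives $\|C\circ C-I\|_F=O_*(1)$. Expanding the logarithm,

$$
\log|\det\widehat N|-\log|\det N|-\operatorname{Re}\sum_iz_i
=\operatorname{Re}\{e^\top z-\tfrac12z^\top(C\circ C)z\}+O(\|C\|^3\|z\|_\infty|z|^2)=O_*(1).
$$

On $\Omega_n$, define

$$
\mathfrak h(w)=\log\Big|\frac{\det\widehat N}{\det(I-\Sigma/w)}\Big|-\operatorname{Re}\sum_i(\hat d_i-1)+\operatorname{Re}\operatorname{tr}\{(w-\Sigma)^{-1}(S_n-\Sigma)\}.
$$

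The preceding estimate and Proposition A.1(d) show that $\mathfrak h(w)=O_*(1)$ on the intersection just described. On all of $\Omega_n$ we have the crude bound $|\mathfrak h|\le n^2$. Hence $\mathbf 1_{\Omega_n}\mathfrak h(w)=O_*(1)$, with constants uniform in $w$.

Since $\widehat C$ has unit diagonal,

$$
\frac d{dw}\{\log\det\widehat N-\operatorname{tr}\widehat D\}=\frac{\operatorname{tr}(\widehat CK)}{w^2}=\frac{\operatorname{tr}\widehat D-n}w .
$$

Thus $\mathfrak h$ is locally the real part of a holomorphic function with derivative

$$
\mathfrak r(w)=\hat m(w)-\operatorname{tr}(w-\Sigma)^{-1}-\operatorname{tr}\{(w-\Sigma)^{-2}(S_n-\Sigma)\}.
$$

For $w\in\mathcal C$ and fixed $0<a<\operatorname{dist}(\mathcal C,\mathcal U^c)$, the Schwarz formula gives

$$
\mathfrak r(w)=\frac1{\pi a}\int_0^{2\pi}\mathfrak h(w+ae^{i\theta})e^{-i\theta}\,d\theta .
$$

By Minkowski's inequality, $\xi_n=\mathbf 1_{\Omega_n}(2\pi)^{-1}\oint_{\mathcal C}|\mathfrak r(w)||dw|$ is $O_*(1)$. Integrating $f\mathfrak r$ over $\mathcal C$ and using Cauchy's formula proves the theorem. ∎

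## C. Proof of Theorem 3.2

Put $u_i=x_i^\top f'(\Sigma)x_i/n=O_*(1)$ and $\psi_i=\sqrt n(u_i-Eu_i)/\sigma_n$. Then $E\psi_i^2=1$ and $\psi_i=O_*(n^{1/2-\gamma})$. Let $\tilde\psi_i$ be $\psi_i$ truncated at $n^{1/2-\gamma/2}$ and recentered. The two differ in $L_2$ by less than any power of $1/n$.

Lindeberg's theorem and Chebyshev's inequality give

$$
n^{-1/2}\sum_i\psi_i\xrightarrow dN(0,1),\qquad n^{-1}\sum_i\psi_i^2\xrightarrow P1 .
$$

By Theorem 3.1, the estimation error divided by $\sigma_n$ is $n^{-1/2}\sum_i\psi_i+o_P(1)$. Equation (B.5) and Cauchy's formula give $\sum_i(\hat u_i-u_i)^2\prec1$ on $\Omega_n$. Hence $\hat\sigma_n/\sigma_n\to1$ in probability, which proves the first assertion.

For fixed $h$ and large $n$, set $dP_{n,h}=(1+h\tilde\psi/\sqrt n)\,dP$. The log likelihood ratio of the sample is

$$
hn^{-1/2}\sum_i\psi_i-h^2/2+o_P(1).
$$

Lemma E.1 gives $\|\Sigma_h-\Sigma\|=O(n^{-1/2})$, so $\|\Sigma_h-\Sigma\|_F=O(1)$. A second order resolvent expansion on $\mathcal C$ yields

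$$
\operatorname{tr}f(\Sigma_h)-\operatorname{tr}f(\Sigma)=h\sigma_nE\psi\tilde\psi+O(1)=\sigma_n\{h+o(1)\}.
$$

The experiment is thus locally asymptotically normal with unit information, and the normalized target converges to $h$. By the local asymptotic minimax theorem, the displayed risk is at least the minimax risk for estimating $h$ from one $N(h,1)$ observation (van der Vaart and Wellner, 1996, Theorem 3.11.5). That risk is $E\omega(|N(0,1)|)$.

By Le Cam's third lemma, the normalized error of our estimator converges to $N(0,1)$ under every $P_{n,h}$. This proves equality. ∎

## D. Proof of Theorem 3.3

Rescale so that $w_*=1$. If $\|\Sigma\|\ge1-\delta$, take the point mass at $P$. Assume otherwise, and put $\varepsilon=\delta/3$.

### D.1 Truncation and the alternatives

Let $\tilde x=x\mathbf 1\{|y|^2\le bn\}$. Its second moment matrix is $\tilde\Sigma=\Sigma^{1/2}(I-E_b)\Sigma^{1/2}$, where $E_b$ is positive semidefinite and $\|E_b\|\le L_4^2(c/b)^{1/2}$. For large $b$, the vector $\tilde x$ satisfies Condition 2.1 with constants $2L_q$, and its whitened version has squared norm at most $2bn$. Also

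$$
\big\|\Sigma^{1/2}\{(I-\tilde\Sigma)^{-1}-(I-\Sigma)^{-1}\}\Sigma^{1/2}\big\|\le\|E_b\|/\delta^2 .
$$

By Lemma E.1 and Hölder's inequality, the kernels (2.1) of $x$ and $\tilde x$ at $w=1$ become close in $L_2(P\otimes P)$ as $b\to\infty$, uniformly in $n$. Fix $b$ so that the truncated law has $\vartheta(1)\ge1-\varepsilon$. Choose $w\ge1$ at which it has $\vartheta(w)=1-\varepsilon=:\vartheta$.

From now on $y,A,R,D,C,G$ refer to $\tilde x$ at this $w$, where Proposition A.1 applies. The variable $s=y^\top Ry/n$ lies in $[0,s_0]$, with $s_0=2b/\delta$.

For $v\in\mathbb R^p$, put $\zeta=v^\top y/\sqrt n$ and

$$
\ell_v^0(y)=(1+s)^{-1/2}\exp\Big\{\frac{\zeta^2}{2(1+s)}\Big\}.
$$

Define $\ell_v$ by replacing $\zeta^2$ with $\min(\zeta^2,b'\log n)$, where $b'$ is large in terms of $s_0$. Let $E_y$ denote integration over a fresh observation, and set

$$
Z_v=E_y\ell_v,\qquad dQ_v=Z_v^{-1}\ell_v\,dP,
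$$

$$
W(v)=nE_y\{\ell_v-1-(\zeta^2-s)/2\}=n(Z_v-1)-\tfrac12(|v|^2-\operatorname{tr}R).
$$

Write $\gamma_M=N(0,M)$. The prior will be a restriction of $\gamma_R$. To analyze it, draw the sample from $P$ and then, on $\Omega_w$, draw $v$ from $\gamma_G$. The symbols $O_P$ and $o_P$ below refer to this joint law, and $E_v$ denotes integration against $\gamma_G$.

For a bounded deterministic symmetric matrix $M$,

$$
n^{-1}v^\top Mv=n^{-1}\operatorname{tr}(MR)+o_P(1). \tag{D.1}
$$

Indeed, Proposition A.1(a), applied to the eigenvectors of $M$, controls the conditional mean. By part (b), the conditional variance is $O(1/n)$.

### D.2 The normalizing constant

For two fresh copies $y,y'$, put

$$
a=y^\top(G-R)y/n,\qquad a'=y'^\top(G-R)y'/n,\qquad r=y^\top Gy'/n .
$$

All three are $O_*(n^{-1/2})$ on $\Omega_w$. Since $\ell_v\le n^{b'/2}$, pairs with $|a|+|a'|+|r|>1/4$ contribute less than any power of $1/n$ to the expectations below.

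For the other pairs, put $\alpha=(1-a)^{-1/2}$ and $\alpha'=(1-a')^{-1/2}$. Gaussian integration gives

$$
E_v\ell^0_v(y)=\alpha,\qquad
E_v\{\ell_v^0(y)(\zeta'^2-s')\}=\alpha(a'+\alpha^2r^2),
$$

$$
E_v\{\ell^0_v(y)\ell^0_v(y')\}=\{(1-a)(1-a')-r^2\}^{-1/2}.
$$

For $F_v(y)=\ell^0_v(y)-1-(\zeta^2-s)/2$, these identities imply

$$
E_vF_v(y)F_v(y')=\Big(\alpha-1-\frac a2\Big)\Big(\alpha'-1-\frac{a'}2\Big)+\frac{r^2}2(\alpha^3-1)(\alpha'^3-1)+O(r^4).
$$

The right side is $O(a^4+a'^4+r^4)$.

Under $\gamma_G$ tilted by one or both factors $\ell^0_v$, the variables $\zeta,\zeta'$ are centered Gaussian, with variances bounded in terms of $s_0$. For large $b'$, replacing $\ell^0_v$ by $\ell_v$ therefore changes the last expectation by $O(n^{-2})$. Integrating over $y,y'$ and the sample gives $E[\mathbf 1_{\Omega_w}W(v)^2]=O(1)$. With (D.1), we conclude that

$$
W(v)=O_P(1),\qquad Z_v=1+o_P(1). \tag{D.2}
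$$

Put $\nu=1+\{4(1+s_0)\}^{-1}$. If $|a|\le1/4$, then $\nu(s+a)\le s+1/2$, so $E_v\ell_v^\nu$ is bounded. Hence, for a constant $b''$,

$$
E_vE_y\ell_v^\nu\le b''+o_P(1). \tag{D.3}
$$

### D.3 The alternatives have a large eigenvalue

Here $T[R]$ is compact and positive semidefinite. Let $\varphi$ be a real unit eigenfunction with eigenvalue $\vartheta$. Put

$$
B=E_y[\varphi(y)yy^\top],\qquad u=RBv,\qquad \chi=y^\top u/\sqrt n,\qquad\beta=n^{-1}\operatorname{tr}(BR^2BR).
$$

Then $\|B\|=O(1)$, $y^\top RBRy/n=\vartheta\varphi(y)$ and $\operatorname{tr}(BRBR)=n\vartheta$. By (D.1),

$$
n^{-1}u^\top A^{-1}u=\beta+\vartheta+o_P(1). \tag{D.4}
$$

For fixed $y$, the measure $\ell_v^0(y)\gamma_R(dv)$ is exactly $N(0,R+Ryy^\top R/n)$. Therefore

$$
\int E_y(\ell_v^0\chi^2)\,d\gamma_R=\beta+\vartheta^2 .
$$

Under these tilted laws, $\zeta$ and $\chi$ have uniformly bounded variances. We can thus fix $M$ so that

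$$
\Phi(v)=E_y\{\min(\ell^0_v,M)\min(\chi^2,M)\}
$$

has $\gamma_R$-mean at least $\beta+\vartheta^2-\varepsilon\vartheta$.

The integrand is a bounded Lipschitz function of $(\zeta,\chi)$, uniformly in $s$. By Proposition A.1(a), the covariance matrices of this pair under $\gamma_G$ and $\gamma_R$ differ by $O_*(n^{-1/2})$. Hence the two means of $\Phi$ differ by $o_P(1)$.

Moreover, $\Phi$ is $O(n^{-1/2})$-Lipschitz in $v$. The Gaussian Poincaré inequality bounds its $\gamma_G$-variance by $O(\|G\|/n)$. Since $\min(\ell_v^0,M)\le\ell_v$ for large $n$, we obtain

$$
E_y(\ell_v\chi^2)\ge\beta+\vartheta^2-\varepsilon\vartheta-o_P(1).
$$

Test $\Sigma_{Q_v}$ against $z=\tilde\Sigma^{-1/2}u$. We have $(z^\top x)^2\ge n\chi^2$ and $|z|^2=u^\top A^{-1}u/w$. By (D.2) and (D.4),

$$
\|\Sigma_{Q_v}\|\ge\frac{\beta+\vartheta^2-\varepsilon\vartheta}{\beta+\vartheta}-o_P(1)\ge1-2\varepsilon-o_P(1). \tag{D.5}
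$$

### D.4 The likelihood ratio

We claim that

$$
\Psi(v):=\sum_i\log\ell_v(y_i)-n(Z_v-1)+\log\frac{d\gamma_R}{d\gamma_G}(v)=O_P(1). \tag{D.6}
$$

The block matrix of Section A.1 gives

$$
G^{-1}=R^{-1}+I-YD^{-1}Y^\top,\qquad Y^\top GY=DCD-D,
$$

$$
\det(GR^{-1})=\frac{\det D\,\det(I-A)}{\det N}.
$$

In particular, with overwhelming probability, the variables $\zeta_i=v^\top y_i/\sqrt n$ have conditional variances bounded in terms of $s_0$. So $\ell_v(y_i)=\ell_v^0(y_i)$ for all $i$, with probability tending to one.

Proposition A.1(d) reads $\log\det N=\log\det(I-A)+\operatorname{tr}R+\sum_i\eta_i+O_P(1)$. Substituting these identities, we find

$$
2\Psi=-2W+\sum_i\Big\{\log\Big(1+\frac{\eta_i}{1+s_i}\Big)-\eta_i+\frac{\eta_i\zeta_i^2}{d_i(1+s_i)}\Big\}+O_P(1).
$$

We have $E_v\zeta_i^2/d_i=s_i+\eta_i+d_i(C_{ii}-1)$. In the conditional mean of the $i$th summand, the terms linear in $\eta_i$ therefore cancel. What remains is $O_*(1/n)$.

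The conditional variance of the sum is at most

$$
2\sum_{i,j}|\eta_i\eta_j|(DCD-D)_{ij}^2=O_*(1),
$$

by Proposition A.1(a). Together with (D.2), this proves (D.6).

Define the deterministic set

$$
\mathcal V=\{v:E_y\ell_v^\nu\le10b'',\ \|\Sigma_{Q_v}\|\ge1-\delta\}.
$$

By (D.3) and (D.5), $\gamma_G(\mathcal V)\ge3/4$ with probability tending to one. In particular $\gamma_R(\mathcal V)>0$.

For $v\in\mathcal V$, the density $dQ_v/dP$ is bounded below by a positive constant and is bounded in $L_\nu(P)$. Hölder's inequality then gives Condition 2.1 for $Q_v$, with constants $L_q'$ independent of $n$ and $v$.

Let $\pi_n$ be the law of $Q_v$ when $v\sim\gamma_R(\cdot\mid\mathcal V)$. Since $\log Z_v\le Z_v-1$, the likelihood ratio $\Lambda_n$ of the mixture to $P^{\otimes n}$ satisfies

$$
\Lambda_n\ge\int_{\mathcal V}e^{\Psi(v)}\,\gamma_G(dv).
$$

Given $\kappa>0$, (D.6) provides $M'$ such that $\gamma_G(\Psi<-M')\le1/4$ outside an event of probability $\kappa+o(1)$. Thus $\Lambda_n\ge e^{-M'}/2$ with probability at least $1-\kappa-o(1)$. For any events $\mathcal A_n$,

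$$
P^{\otimes n}(\mathcal A_n)\le\kappa+o(1)+2e^{M'}\int Q^{\otimes n}(\mathcal A_n)\,\pi_n(dQ).
$$

This proves contiguity. For the final assertion, take $\mathcal A_n$ to be the event that the confidence bound is below $(1-\delta)w_*$. ∎

## E. Technical lemmas

**Lemma E.1.** *Under Condition 2.1, let $y,y'$ be independent whitened copies. For every complex matrix $B$ and every $q\ge2$,*

$$
\|By\|_{L_q}\le L_q\|B\|_F,\qquad\|y^\top By'\|_{L_q}\le L_q^2\|B\|_F,\qquad\|y^\top By\|_{L_q}\le L_{2q}^2\|B\|_{(1)} .
$$

*Also $\|E[\varphi(y)yy^\top]\|\le L_4^2\|\varphi\|_{L_2}$.*

*Proof.* Minkowski's inequality in $L_{q/2}$ gives the first bound, and conditioning gives the second. The third follows from the singular value decomposition. For the last, test against two unit vectors and use Hölder's inequality. ∎

**Lemma E.2** (Ricard and Xu, 2016). *If $\xi_k$ are matrix valued martingale differences and $q\ge2$, then*

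$$
\Big(E\Big\|\sum_k\xi_k\Big\|_{(q)}^q\Big)^{2/q}\le(q-1)\sum_k\big(E\|\xi_k\|_{(q)}^q\big)^{2/q}.
$$

Scalars and vectors are special cases. Finite dimensional compression extends the bound to Schatten class operators on a separable Hilbert space.

**Lemma E.3.** *Under Conditions 2.1 and 2.2, $\|Y\|\prec1$.*

*Proof.* Put $M_k=Y_kY_k^\top$. The increment $\operatorname{tr}M_k^m-\operatorname{tr}M_{k-1}^m$ is a sum of products of $r\ge1$ factors $y_k^\top M_{k-1}^{a_l}y_k/n$, with $\sum a_l=m-r$. By Lemma E.1, Hölder's inequality and $p\le cn$, each product has conditional mean

$$
O\Big(\prod_ln^{-1}\operatorname{tr}M_{k-1}^{a_l}\Big)=O(1+n^{-1}\operatorname{tr}M_{k-1}^m).
$$

Hence $E\operatorname{tr}M_n^m=O(n)$ for every $m$. ∎

*Proof of Lemma 2.1.* Let $\varphi$ be a real unit function and put $B=E[\varphi(y)yy^\top]$. In an eigenbasis of $\Sigma$,

$$
n\langle\varphi,T^+[R]\varphi\rangle=\sum_{i,j}R_i\overline{R_j}B_{ij}^2,\qquad R_i=\frac{\lambda_i}{w-\lambda_i}.
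$$

The operator is real symmetric, so $n\vartheta(w)$ is the supremum of the modulus of this expression.

For part 1, take $\varphi=1$ for the lower bound and use $\|B\|_F^2\le\mathfrak m$ for the upper bound. Lemma E.1 gives $\mathfrak m\le L_4^4p$.

For part 2, each $wR_i(w)$ is nonincreasing on $(\|\Sigma\|,\infty)$, and $|R_i(w)|\le R_i(|w|)$ when $|w|>\|\Sigma\|$. By part 1, the continuous function $\vartheta$ tends to infinity at the left end of the interval and to zero at the right end.

For part 3, the hypothesis gives $\|B-(E\varphi)I\|_F=o(\sqrt n)$, uniformly in $\varphi$. Substitution in the display proves the claim. ∎
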